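# Lipschitz Continuity of Maximum Likelihood Learning in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the maximum likelihood parameters of a graphical model are Lipschitz continuous with respect to the logarithms of the observed counts. For a discrete exponential family, this happens exactly when every set of feature vectors cut off by a half-space either affinely spans the marginal polytope or lies in one of its facets. In every other family, one extra observation can multiply a fitted probability by a power of the sample size, even though every count is already a power of the sample size. Discrete Markov random fields satisfy the criterion exactly when they are decomposable. Ising models without external field satisfy it exactly on ring graphs, and matrix scaling satisfies it exactly on distance-hereditary supports. In contrast, learning is Lipschitz continuous for every Gaussian graphical model, and the worst-case constant is of the order of the number of variables.

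## 1 Introduction

Graphical models are often compared through their parameters, and those parameters are usually learnt from data.

Honorio (2011) showed that the log-likelihood of several graphical models is Lipschitz continuous in the parameters, and used this to support treating learnt parameters as features. Thus close parameters give close log-probabilities. A feature is computed in the opposite direction, from data to parameters. If two data sets have nearly the same log-counts, must the learnt parameters be close, with a bound that does not depend on the data?

The nearest stability results answer different questions. Straszak & Vishnoi (2019) bound the total variation between maximum entropy distributions under additive changes of the marginals, which does not control log-probabilities. For Schrödinger systems with positive kernels, Carlier & Laborde (2020) prove Lipschitz bounds for marginals that are bounded above and below, and Deligiannidis et al. (2024) prove Wasserstein stability. For scaling a matrix without zeros, the contraction argument of Franklin & Lorenz (1989) does give a bound of the kind we seek. These results leave open which models have such a bound.

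Algebraic statistics provides a second point of comparison. Faces of the marginal polytope decide whether the estimate exists (Eriksson et al., 2006; Fienberg & Rinaldo, 2012). With uniform base weights, it is a rational function of the data exactly for decomposable graphs (Geiger et al., 2006) and, in two-way tables, for doubly chordal bipartite supports (Coons & Sullivant, 2021). These closed forms are readily seen to be Lipschitz. They do not tell us what happens when no closed form is available.

We answer the question for all finite exponential families with a geometric criterion (Theorem 8), which to our knowledge is new. We then solve the criterion for logistic conditionals, Markov random fields, Ising models and matrix scaling. For the last three classes, the Lipschitz constant with uniform base weights is either polynomial in the number of vertices or infinite. Finally, we show that Gaussian graphical models have no such obstruction.

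## 2 Preliminaries

This section fixes the models and the geometric terms. Table 1 lists our notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\mathcal X$ | finite set of configurations, called cells |
| $\langle f,g\rangle$ | $\sum_x f(x)g(x)$, or the trace product of symmetric matrices |
| $\lVert f\rVert_\infty$ | maximum absolute value of $f$ |
| $fg$, $f/g$, $\log f$ | entrywise operations |
| $\lVert\mathbf A\rVert_2$, $\lVert\mathbf A\rVert_{\mathfrak F}$ | spectral and Frobenius norms |
| $\mathbf A\preceq\mathbf B$ | $\mathbf B-\mathbf A$ is positive semidefinite |

**Definition 1.** *Given features $\boldsymbol\psi:\mathcal X\to\mathbb R^d$ and base weights $h>0$, the discrete factor graph, or log-linear model, is*
$$p(x|\mathbf w)\propto h(x)e^{\mathbf w^{\mathrm T}\boldsymbol\psi(x)}.$$
*We write $\mathcal L$ for the space of functions $w_0+\mathbf w^{\mathrm T}\boldsymbol\psi(x)$, and $\mathcal L_+$ for its non-negative members.*

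A *table* is a positive function $c$ on $\mathcal X$. Its *fit* $m=m(c)$ is the maximum likelihood distribution multiplied by the total count. It is the unique table satisfying
$$\log(m/h)\in\mathcal L,\qquad (\forall g\in\mathcal L)\ \langle m,g\rangle=\langle c,g\rangle \tag{1}$$
(Lauritzen, 1996; Fienberg & Rinaldo, 2012). By the implicit function theorem, it is smooth in $c$.

**Definition 2.** *The rank of $T\subseteq\mathcal X$ is the dimension of the restriction of $\mathcal L$ to $T$. Its closure is the set of common zeros of all $g\in\mathcal L$ that vanish on $T$. A set is facial if it is the zero set of a member of $\mathcal L_+$. A cap is a set $\{f>0\}$ with $f\in\mathcal L$. A cap is floating if some non-zero member of $\mathcal L$ vanishes on it, but no non-zero member of $\mathcal L_+$ does.*

Facial sets, including $\emptyset$ and $\mathcal X$, correspond to the faces of the marginal polytope $\mathrm{conv}\,\boldsymbol\psi(\mathcal X)$. They equal their closures and are closed under intersection. Each facial set other than $\mathcal X$ lies in one whose rank is larger by one. Geometrically, a floating cap fails to span the polytope and yet lies in no facet.

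Two finite constants depend only on $\mathcal L$. Let $\Lambda$ be the least number such that each facial set $F$ is the zero set of some $\ell_F\in\mathcal L$ with values in $\{0\}\cup[1,\Lambda]$. A *basis* is a set $B$ whose size and rank both equal $\dim\mathcal L$. Let $I_Bv$ be the member of $\mathcal L$ that agrees with $v$ on $B$, and let $\chi$ be the maximum of $\|I_Bv\|_\infty$ over all bases and all $\|v\|_\infty\le1$.

We use the following known fact about weighted least squares.

**Lemma 3** (Ben-Tal & Teboulle, 1990; see also Stewart, 1989). *For any table $m$, the minimizer $f\in\mathcal L$ of $\langle m,(f-v)^2\rangle$ is a convex combination of the functions $I_Bv$. In particular, $\|f\|_\infty\le\chi\|v\|_\infty$.*

## 3 Lipschitz Learning and Implications

We now define the property of interest and prove that floating caps are its only obstruction.

### 3.1 Lipschitz Learning

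**Definition 4.** *A model is $K$-Lipschitz learnable if, for all tables $c,c'$,*
$$\|\log m(c)-\log m(c')\|_\infty\le K\|\log c-\log c'\|_\infty. \tag{2}$$
*It is Lipschitz learnable if this holds for some finite $K$.*

**Remark 5.** When the features affinely span $\mathbb R^d$, the map from $\log(m/h)$ to $(w_0,\mathbf w)$ is a linear isomorphism. Definition 4 then says that the learnt parameters are Lipschitz in $\log c$, for any $\ell_p$-norm. Note also that the logarithm of any sum of entries of $c$ is $1$-Lipschitz in $\log c$.

**Lemma 6.** *Let $\|u\|_\infty\le1$, and let $f$ be the derivative of $\log m(ce^{tu})$ at $t=0$. Then $f\in\mathcal L$ and*
$$(\forall g\in\mathcal L)\ \langle mf,g\rangle=\langle cu,g\rangle, \tag{3}$$
$$(\forall g\in\mathcal L_+)\ |\langle mf,g\rangle|\le\langle m,g\rangle. \tag{4}$$
*If $\|f\|_\infty\le K$ for all such $c$ and $u$, the model is $K$-Lipschitz learnable.*

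*Proof.* Differentiating eq.(1) gives $f\in\mathcal L$ and eq.(3). For $g\in\mathcal L_+$ we have $|\langle cu,g\rangle|\le\langle c,g\rangle=\langle m,g\rangle$. For the last claim, integrate along the segment from $\log c$ to $\log c'$. □

### 3.2 Floating Caps

The absence of floating caps has a consequence in every rank.

**Lemma 7.** *There is no floating cap if and only if the closure of every cap is facial.*

*Proof.* The closure of a floating cap is not $\mathcal X$, and hence is not facial.

Conversely, let $T=\{f>0\}$ have a non-facial closure. Let $F$ be the smallest facial set containing $T$, so that $\operatorname{rank}T<\operatorname{rank}F$. If $F=\mathcal X$, then $T$ is floating. Otherwise choose a facial set $F'\supset F$ whose rank is larger by one.

After subtracting a small constant, $f$ has no zeros, so small perturbations of $f$ preserve $T$. Suppose two cells outside $F$ have the same value of $g/\ell_F$ for all $g\in\mathcal L$. Taking $g=1$ shows that they have the same value of $\ell_F$, and hence the same features. We may therefore assume that all maximizers of $f/\ell_F$ on $F'\setminus F$ share one feature vector.

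For $t$ slightly below this maximum and $R$ large, the cap
$$T'=\{f-t\ell_F-R\ell_{F'}>0\}$$
consists of $T$ and those maximizers. The smallest facial set containing it is $F'$, and $\operatorname{rank}T'=\operatorname{rank}T+1<\operatorname{rank}F'$. Repeating this step until the facial set is $\mathcal X$ produces a floating cap. □

The following theorem is our main result.

**Theorem 8.** *Consider any model as in Definition 1.*

*(i) If it has no floating cap, it is $K$-Lipschitz learnable with*
$$K=\chi^2\Lambda\,\frac{\sum_xh(x)}{\min_xh(x)}. \tag{5}$$

*(ii) If it has a floating cap, there are $\gamma>0$ and tables of arbitrarily large total count $n$ with the following properties. Every entry is at least $n^\gamma$, and adding $1$ to a suitable entry multiplies some entry of the fit by at least $n^\gamma$. If the features are rational, these tables can be taken to have integer entries.*

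*In particular, whether a model is Lipschitz learnable does not depend on $h$.*

*Proof.* (i) Fix $c,u,f$ as in Lemma 6, and put $\phi=\log(m/h)$ and $H=\sum h/\min h$. Perturb $\phi$ to some $\tilde\phi\in\mathcal L$ that separates distinct feature vectors and preserves all strict inequalities between values of $\phi$.

Choose a basis greedily. Let $F_j$ be the closure of $\{x_1,\dots,x_{j-1}\}$, and let $x_j$ maximize $\tilde\phi$ outside $F_j$. The cap $\{\tilde\phi>\tilde\phi(x_j)\}$ contains $x_1,\dots,x_{j-1}$ and lies in $F_j$. Its closure is therefore $F_j$, which is facial by Lemma 7. For $x\notin F_j$ we have $\phi(x)\le\phi(x_j)$, so
$$\langle c,\ell_{F_j}\rangle=\langle m,\ell_{F_j}\rangle\le\Lambda H\,m(x_j).$$

Let $g_j\in\mathcal L$ equal $1$ at $x_j$ and $0$ at the other basis cells. It vanishes on $F_j$ and is bounded by $\chi$, so $|g_j|\le\chi\ell_{F_j}$. Hence
$$|\langle cu,g_j\rangle|\le\chi\Lambda H\,m(x_j).$$

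Define $v(x_j)=\langle cu,g_j\rangle/m(x_j)$, and let $v=0$ off the basis. Then $\|v\|_\infty\le\chi\Lambda H$, and eq.(3) gives $\langle m(f-v),g_j\rangle=0$ for all $j$. Since the $g_j$ span $\mathcal L$, these are the normal equations of Lemma 3. Thus $\|f\|_\infty\le\chi^2\Lambda H$, and Lemma 6 applies.

(ii) Let $T$ be a floating cap. Choose $f\in\mathcal L$ with $f\ge1$ on $T$ and $f\le-1$ elsewhere. No non-zero member of $\mathcal L_+$ vanishes on $T$, so the theorem of the alternative gives $z\perp\mathcal L$ with $z\ge1$ outside $T$. For rational features we can take $z$ integral.

For large $s$, put $q=hs^f$. Let $b=\lceil q\rceil$ on $T$ and $b=0$ elsewhere, and define
$$c=b+\lfloor\sqrt s\rfloor z.$$
All entries of $c$ are at least $\lfloor\sqrt s\rfloor$. Its total $n=\sum b$ tends to infinity and is $O(s^{\|f\|_\infty})$.

We claim that $m=m(c)$ is small outside $T$. The divergence $D(a,q)=\sum(a\log(a/q)-a+q)$ satisfies
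$$\sum(\sqrt a-\sqrt q)^2\le D(a,q)\le\sum(a-q)^2/q.$$
Since $b-m\perp\mathcal L$ and $\log(m/q)\in\mathcal L$, we have $D(b,q)=D(b,m)+D(m,q)$. Therefore
$$\sum(\sqrt m-\sqrt q)^2\le D(b,q)\le\sum_{x\in T}\frac1{q(x)}+\sum_{x\notin T}q(x)=O(1/s).$$
It follows that $m=O(1/s)$ outside $T$.

Now choose $g\in\mathcal L$ that vanishes on $T$ but not at some cell $x_0$. Add $1$ to $c(x_0)$, and call the new fit $m'$. Since $\langle c,g\rangle=\langle b,g\rangle=0$, eq.(1) gives $\langle m',g\rangle=g(x_0)$. So some $x\notin T$ has $m'(x)\ge|g(x_0)|/\sum|g|$, and then $m'(x)/m(x)=\Omega(s)$. The claim holds with $\gamma=1/(3\|f\|_\infty)$. □

**Remark 9.** In case (ii), the log-counts move by at most $n^{-\gamma}$ while the log-fit moves by at least $\gamma\log n$. Hence learning is Lipschitz as soon as it is uniformly continuous. The failure requires lack of fit: in every model, eq.(3) and Lemma 3 give $\|f\|_\infty\le\chi\|c/m\|_\infty$.

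### 3.3 Mean Parameters

The same criterion decides whether natural and mean parameters describe the same geometry. Let
$$\delta(a,b)=\sup_{0\ne g\in\mathcal L_+}\left|\log\frac{\langle a,g\rangle}{\langle b,g\rangle}\right|.$$
This is Thompson's metric on the cone of sufficient statistics, and $\delta(a,b)\le\|\log a-\log b\|_\infty$. On the marginal polytope it is equivalent to Hilbert's metric, which is always bi-Lipschitz to a normed space through a suitable map (Bernig, 2009). The next result tells us when the map between natural and mean parameters is such a map.

**Theorem 10.** *A model is $K$-Lipschitz learnable if and only if all fits $m,m'$ satisfy $\|\log m-\log m'\|_\infty\le K\delta(m,m')$.*

*Proof.* The inequality implies eq.(2), because $\delta(m(c),m(c'))=\delta(c,c')$.

Conversely, take $t>\delta(m,m')$. The functionals $\langle m'-e^{-t}m,\cdot\rangle$ and $\langle e^tm-m',\cdot\rangle$ are positive on $\mathcal L_+\setminus\{0\}$. By cone duality, they agree on $\mathcal L$ with $\langle a,\cdot\rangle$ and $\langle b,\cdot\rangle$ for some positive $a,b$. The tables
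$$c=\frac{a+b}{e^t-e^{-t}},\qquad c'=\frac{e^ta+e^{-t}b}{e^t-e^{-t}}$$
have fits $m$ and $m'$, and $\|\log c-\log c'\|_\infty\le t$. Apply eq.(2) and let $t$ decrease to $\delta(m,m')$. □

### 3.4 Finding Floating Caps

**Lemma 11.** *Each of the following conditions implies that $\mathcal L$ has a floating cap.*

*(a) The cells are partitioned into sets $A,B$ with $|B|\ge3$, and $\mathcal L$ is defined by a single equation $\sum_A\lambda g=\sum_B\lambda g$ with $\lambda>0$.*

*(b) The restriction of $\mathcal L$ to some facial set $F$ has a floating cap.*

*(c) A model $\mathcal L'$ on $\mathcal X'$ has a floating cap, and there is a surjection $\pi:\mathcal X\to\mathcal X'$ such that $\mathcal L'\circ\pi\subseteq\mathcal L$ and averaging over the fibers of $\pi$ maps $\mathcal L$ into $\mathcal L'$.*

*Proof.* (a) Fix $b\in B$. Setting $f=1$ on $A$ and $f=-1$ on $B\setminus\{b\}$ forces $f(b)>0$, so $A\cup\{b\}$ is a cap. The functions vanishing on it are constrained only by $\sum_{B\setminus\{b\}}\lambda g=0$. This equation has non-zero solutions, and none of them is non-negative.

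(b) Subtracting a large multiple of $\ell_F$ shows that the given cap is also a cap of $\mathcal L$. Its closure is a proper subset of $F$. If this closure were facial, its defining function would contradict the cap being floating in $F$. Now apply Lemma 7.

(c) The preimage of the floating cap is a cap, and a non-zero member of $\mathcal L'\circ\pi$ vanishes on it. If $g\in\mathcal L_+$ vanishes on it, then the fiber average of $g$ is identically zero, so $g=0$. □

By part (c), we may merge cells with equal features when looking for a floating cap.

## 4 Lipschitz Learnable Models

We next solve the criterion for specific classes. By Theorem 8, the discrete classifications hold for all base weights.

### 4.1 Discrete Bayesian Networks

With full conditional probability tables on $N$ variables, the fit is $n\prod_ic(x_i,x_{\pi_i})/c(x_{\pi_i})$. Here $\pi_i$ is the parent set, $c(x_A)$ is a marginal count and $n$ is the total count. Thus eq.(2) holds with $K=2N+1$ by Remark 5.

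Logistic conditionals behave differently. Let $j$ index the parent configurations, with features $\boldsymbol\psi_j$, and let $y\in\{0,1\}$ be the child. Logistic regression is the model whose space $\mathcal L$ consists of the functions $\alpha_j+y\,\mathbf w^{\mathrm T}\boldsymbol\psi_j$.

**Theorem 12.** *A logistic conditional is Lipschitz learnable if and only if every minimal linearly dependent subfamily of the $\boldsymbol\psi_j$ has at most two members.*

*Proof.* Suppose $\sum_{j\in J}\lambda_j\boldsymbol\psi_j=0$ is a minimal dependence with $|J|\ge3$. The cells with $j\in J$ form a facial set. On it, $\mathcal L$ is defined by $\sum_J\lambda_j(g(j,1)-g(j,0))=0$, which has $|J|$ coefficients of each sign. Lemma 11(a,b) gives a floating cap.

Otherwise, after a linear change of coordinates, each $\boldsymbol\psi_j$ has at most one non-zero entry. The fit then separates into problems with scalar $\psi_j$. In such a problem, let $T=\{f>0\}$, and let $e(j)$ indicate that $T$ contains neither cell of $j$. If $T$ contains both cells of some $j$ with $\psi_j\ne0$, its closure is the facial set $\{e=0\}$. If not, $T$ is the zero set of
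$$\max(f(j,0),f(j,1))-f(j,y)+e(j),$$
which lies in $\mathcal L_+$. Lemma 7 and Theorem 8 finish the proof. □

### 4.2 Discrete Markov Random Fields

Let each variable take at least two values. Let $C_1,\dots,C_k$ be sets that cover the variables, with none contained in another, and allow an arbitrary positive potential on each. The *interaction graph* joins variables that share some $C_i$. The model is *decomposable* if this graph is chordal and the $C_i$ are its maximal cliques.

**Theorem 13.** *Such a model is Lipschitz learnable if and only if it is decomposable. In that case, the best constant for $h=1$ is exactly $2k-1$.*

*Proof.* For a decomposable model with $h=1$ and separators $S_2,\dots,S_k$, the fit is
$$m(x)=\prod_{i=1}^kc(x_{C_i})\Big/\prod_{i=2}^kc(x_{S_i})$$
(Lauritzen, 1996). Remark 5 gives the upper bound $2k-1$.

For the lower bound, fix $x^*$, and let $A(x)$ be the set of coordinates where $x$ agrees with $x^*$. Put $c(x)=\varepsilon^{|A(x)|}$ and $c'=ce^u$, where $u(x)=1$ if $A(x)$ is one of the $C_i$ and $u(x)=-1$ otherwise. As $\varepsilon\to0$, the ratio $c'(x^*_A)/c(x^*_A)$ tends to $e$ for each $A=C_i$ and to $1/e$ for each separator. So the log-fit at $x^*$ changes by an amount tending to $2k-1$.

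Suppose the model is not decomposable. Then there is a set $U$ that is either a minimal clique contained in no $C_i$, or a chordless cycle of length at least four. Let $\pi$ discard the variables outside $U$ and map the values of each remaining variable onto $\{0,1\}$. Its fibers are product sets. By Lemma 11(c), it suffices to find a floating cap for the binary model on $U$ generated by the sets $C_i\cap U$.

In the clique case, $|U|\ge3$. The model is defined by the single equation stating that the sums of $g$ over even and odd configurations agree, so Lemma 11(a) applies.

In the cycle case, let $r=|U|$ and $\eta=1/(4r)$. With cyclic indices, put
$$f(x)=1-(1-\eta)\sum_ix_i(1-x_{i+1})-2\eta\sum_ix_ix_{i+1}.$$
For non-constant $x$, the first sum counts the runs of ones. Hence $f$ is positive exactly at $\mathbf 0$, $\mathbf 1$ and the unit vectors $\mathbf e_i$. The functions vanishing on this cap are $g=\sum_ig_ix_ix_{i+1}$ with $\sum_ig_i=0$. Since $g(\mathbf e_i+\mathbf e_{i+1})=g_i$, the cap is floating. □

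### 4.3 Ising Models

The Ising model without external field on a graph $G$ has cells $\{\pm1\}^N$ and a feature $x_ix_j$ for each edge. Here chordality is no longer necessary.

**Lemma 14.** *For $h=1$, the Ising model without external field on a cycle of length $r\ge3$ is $7r^5$-Lipschitz learnable.*

*Proof.* Write $s_1,\dots,s_r$ for the edge features. Their only constraint is $\prod_is_i=1$, and their fitted distribution is proportional to $\exp(\sum_iw_is_i)$. All expectations below refer to it. By renumbering the $s_i$ and changing the signs of pairs $(s_1,s_j)$, we may assume that $w_j\ge|w_1|$ for $j\ge2$.

Let $f=d_0+\sum_id_is_i$ satisfy eq.(4). Then $|\mathbb Ef|\le1$, and so
$$(\forall g\in\mathcal L_+)\ |\mathrm{Cov}(f,g)|\le2\mathbb Eg. \tag{6}$$
Taking $g=1\pm s_i$ gives $|\mathrm{Cov}(f,s_i)|\le2(1-|\mathbb Es_i|)\le2\mathrm{Var}(s_i)$.

First, we control $f$ in all directions but one. Direct summation gives
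$$\operatorname{artanh}\mathbb Es_i=w_i+\operatorname{artanh}\prod_{l\ne i}\tanh w_l.$$
For $j\neq i$, the derivative of the left side in $w_j$ is $M_{ij}=\mathrm{Cov}(s_i,s_j)/\mathrm{Var}(s_i)$. With $z_l=-\log|\tanh w_l|$, we obtain
$$|M_{ij}|=\frac{\sinh z_j}{\sinh\sum_{l\ne i}z_l}.$$
Since $\sinh$ is superadditive, $\sum_{j\ne i}|M_{ij}|\le1$. For $i\ge2$, the largest of these $r-1$ terms is $|M_{i1}|$. Thus
$$\sum_{j\ne1,i}|M_{ij}|\le1-\max\Big(\frac1{r-1},|M_{i1}|\Big). \tag{7}$$
By continuity, this also holds when some $w_l$ vanish.

Let $\Pi$ be the orthogonal projection onto the span of $s_j-\mathbb Es_j$ for $j\ge2$. The coefficients $a_j$ of $\Pi\varphi$ solve
$$a_i+\sum_{j\ne1,i}M_{ij}a_j=\mathrm{Cov}(\varphi,s_i)/\mathrm{Var}(s_i).$$
Apply eq.(7) at an index that maximizes $|a_i|$. This gives $|a_i|\le2r$ for $\varphi=f$, and $|a_i|\le1$ for $\varphi=s_1$. With $\rho=s_1-\mathbb Es_1-\Pi s_1$, it follows that
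$$f=\mathbb Ef+\Pi f+d_1\rho,\qquad\|\Pi f\|_\infty\le4r^2,\qquad\|\rho\|_\infty\le2r. \tag{8}$$

Second, we bound $d_1$. Let $\nu$ count the indices $j\ge2$ with $s_j=-1$. Then
$$\ell=\lfloor\nu/2\rfloor=\tfrac14\Big(\sum_{j\ge2}(1-s_j)-(1-s_1)\Big)$$
lies in $\mathcal L_+$, and $\mathbb E[\rho\ell]=\mathbb E\rho^2/4$. By eqs.(6) and (8),
$$|d_1|\,\mathbb E\rho^2\le4(2+4r^2)\,\mathbb E\ell. \tag{9}$$

Fix $2\le i<j$ and the values of all $s_l$ with $l\notin\{1,i,j\}$. On the four remaining configurations, $s_1=\sigma s_is_j$ for a fixed sign $\sigma$. Summing over them gives $\sum s_is_j\rho=4\sigma$, and hence $\sum\rho^2\ge4$. Since $w_i,w_j\ge|w_1|$, the configuration with $s_i=s_j=-1$ is the least likely of the four. Therefore
$$\mathbb E\rho^2\ge4\,\mathbb P[s_i=s_j=-1].$$
As $\ell\le\binom\nu2$, summing over pairs gives $\mathbb E\ell\le r^2\mathbb E\rho^2/8$. Eq.(9) now yields $|d_1|\le3r^4$. By eq.(8), $\|f\|_\infty\le1+4r^2+6r^5\le7r^5$, and Lemma 6 applies. □

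*Ring graphs* (Gitler et al., 2010) are the graphs obtained from single vertices, edges and cycles by repeatedly taking disjoint unions or gluing two graphs along a vertex or an edge. A glued edge is kept.

**Theorem 15.** *The Ising model without external field on $G$ is Lipschitz learnable if and only if $G$ is a ring graph. In that case, $K=8N^5$ suffices for $h=1$.*

*Proof.* Suppose $G$ is obtained by gluing two smaller graphs $G_1,G_2$ along a clique $S$ with $|S|\le2$. Let $m_1,m_2$ be the fits of the corresponding marginal tables. Both are invariant under $x\mapsto-x$, so both have the marginal $m_S(x_S)=(c(x_S)+c(-x_S))/2$. Then $m_1m_2/m_S$ satisfies eq.(1). By Remark 5, the best constants satisfy
$$K(G)+1\le(K(G_1)+1)+(K(G_2)+1).$$
The numbers of vertices obey $N_1,N_2<N$ and $N_1+N_2\le N+2$, which imply $N_1^5+N_2^5\le N^5$. A vertex or an edge has $K=1$. Induction and Lemma 14 give $K(G)+1\le8N^5$ for ring graphs.

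For the converse, note that contracting an edge restricts the model to the facial set $\{x_ix_j=1\}$, while deleting a vertex is an instance of Lemma 11(c). So a floating cap in any graph obtained by these operations gives one in $G$. We exhibit floating caps for two graphs, after merging $x$ with $-x$.

For the complete graph $K_4$, the space $\mathcal L$ is defined by orthogonality to $x_1x_2x_3x_4$, and Lemma 11(a) applies.

For $K_{2,3}$, let $u,v$ be the vertices of degree three, and fix $x_u=1$. The value of $x_v$ splits the cells into two cubes $\{\pm1\}^3$. A member of $\mathcal L$ equals $\alpha+\boldsymbol\beta^{\mathrm T}\mathbf y$ on the first cube and $\alpha+\boldsymbol\beta'^{\mathrm T}\mathbf y$ on the second, with arbitrary coefficients. The points of the first cube with $y_1+y_2+y_3>1/2$ form a cap. Vanishing on it means $\alpha=0$ and $\boldsymbol\beta=\mathbf 0$, so this cap is floating.

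Now let $G$ have no floating cap. If it has a separating clique, possibly empty, this clique has at most two vertices. Indeed, choose the clique minimal. Each of its vertices then has a neighbor in every remaining component, so three vertices would give a $K_4$ minor. We conclude by induction in this case.

Otherwise, $G$ is a vertex, an edge or 2-connected. If it is 2-connected and not a cycle, it contains three internally disjoint paths between two vertices $u,v$. Their non-empty interiors lie in distinct components of $G-\{u,v\}$, since a connection between them would give a $K_4$ minor. If $uv$ is an edge, it is a separating clique. If it is not, contracting the three components and deleting the others gives $K_{2,3}$. Both are impossible, so $G$ is a ring graph. □

**Remark 16.** External fields on any subset of the vertices are also covered. Join a new vertex to that subset, fix its spin to $1$ by the symmetry $x\mapsto-x$, and apply Theorem 15 to the enlarged graph.

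### 4.4 Matrix Scaling

Let the cells be the edges of a bipartite graph whose $N$ vertices index rows and columns. Let $\mathcal L$ consist of the functions $a_i-b_j$. The fit is then the Sinkhorn scaling of the matrix $h$ to the row and column sums of $c$. The *domino* is the graph of a tridiagonal $3\times3$ matrix.

A bipartite graph is *distance-hereditary*, or doubly chordal, if it has no induced domino and no induced cycle of length at least six. Every connected graph of this kind with $N\ge3$ has either a vertex of degree one or two vertices with the same neighbors (Bandelt & Mulder, 1986).

**Theorem 17.** *Matrix scaling is Lipschitz learnable if and only if its graph is distance-hereditary. In that case, $K=2N$ suffices for $h=1$, and $K=N^3\sum h/\min h$ suffices in general.*

*Proof.* The edges of an induced subgraph form a facial set, so by Lemma 11(b) it suffices for necessity to treat the forbidden graphs. On a cycle of length at least six, $\mathcal L$ is defined by one alternating sum, and Lemma 11(a) applies. On the domino, take $\mathbf a=(6,2,4)$ and $\mathbf b=(1,5,3)$. The resulting cap is $\{11,12,21,33\}$. The functions vanishing on it are those with $g_{22}=0$ and $g_{23}=-g_{32}$, so it is floating.

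For sufficiency, let $h=1$ and argue by induction on each connected component. A single edge has $K=1$. A cell that is alone in its row or column is fitted exactly, and the remaining table is fitted separately. If two rows or two columns have the same support, merge them and fit the smaller table. Then split the merged fit in proportion to their two observed totals. This satisfies eq.(1) and increases $K$ by at most two.

Hence there is no floating cap, and eq.(5) applies for every $h$. Bases are spanning forests, and interpolation takes alternating sums along paths, so $\chi\le N$. Replacing the numbers $a_i,b_j$ by their ranks among all the distinct values preserves the sign of each $a_i-b_j$, so $\Lambda\le N$. □

Thus triangular matrices have Lipschitz scalings, while tridiagonal matrices of order at least three do not.

### 4.5 Gaussian Graphical Models

For a centered Gaussian graphical model, the data is a positive definite second-moment matrix $\mathbf S$. Its fit $\boldsymbol\Sigma(\mathbf S)$ is the unique positive definite matrix that agrees with $\mathbf S$ on the diagonal and on edges, and whose inverse vanishes on non-edges (Dempster, 1972).

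Let $\delta(\mathbf S,\mathbf S')$ be the least $t$ with $e^{-t}\mathbf S\preceq\mathbf S'\preceq e^t\mathbf S$. Reweighting the observations by factors in $[e^{-t},e^t]$ moves $\mathbf S$ by at most $t$, so this distance plays the role of the one in eq.(2). The upper bound below is a computation of the kind used for self-concordant barriers (Nesterov & Nemirovskii, 1994).

**Theorem 18.** *For every graph on $N$ vertices,*
$$\delta(\boldsymbol\Sigma(\mathbf S),\boldsymbol\Sigma(\mathbf S'))\le N\,\delta(\mathbf S,\mathbf S').$$
*For each $N=3r-4$ with $r\ge3$, there is a graph whose best constant is at least $(N+4)/6$.*

*Proof.* Join $\mathbf S$ to $\mathbf S'$ by $\mathbf S_t=\mathbf S^{1/2}e^{t\mathbf Y}\mathbf S^{1/2}$ for $t\in[0,1]$, where $\|\mathbf Y\|_2=\delta\equiv\delta(\mathbf S,\mathbf S')$. Then $-\delta\mathbf S_t\preceq\dot{\mathbf S}_t\preceq\delta\mathbf S_t$. Write $\boldsymbol\Omega=\boldsymbol\Sigma(\mathbf S_t)^{-1}$ and $\mathbf B=\boldsymbol\Omega^{-1/2}\dot{\boldsymbol\Omega}\boldsymbol\Omega^{-1/2}$.

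The nuclear norm of $\boldsymbol\Omega^{1/2}\dot{\mathbf S}_t\boldsymbol\Omega^{1/2}$ is at most $\delta\langle\boldsymbol\Omega,\mathbf S_t\rangle=\delta N$. Since $\dot{\boldsymbol\Omega}$ vanishes on non-edges,
$$\|\mathbf B\|_{\mathfrak F}^2=-\langle\dot{\boldsymbol\Omega},\dot{\boldsymbol\Sigma}\rangle=-\langle\dot{\boldsymbol\Omega},\dot{\mathbf S}_t\rangle\le\delta N\|\mathbf B\|_2.$$
So $\|\mathbf B\|_2\le\delta N$. Integrating the derivative of $\log\mathbf v^{\mathrm T}\boldsymbol\Omega\mathbf v$ for each $\mathbf v\ne\mathbf 0$ proves the upper bound, since inversion preserves the distance.

For the lower bound, take as vertices the following vectors of $\mathbb R^r$:

- the unit vectors $\mathbf e_1,\dots,\mathbf e_r$;
- the pairs $\mathbf e_i\pm\mathbf e_{i+1}$ for $3\le i<r$;
- the pair $\mathbf e_1+\mathbf e_2+\mathbf e_3$ and $\mathbf e_1+\mathbf e_2-2\mathbf e_3$.

Join two vertices unless both are unit vectors or they form a listed pair. Let $\mathbf U\in\mathbb R^{N\times r}$ have these vectors as rows. For $|b|<1$, put
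$$\mathbf A_b=\mathrm{diag}(1+b,1-b,1,\dots,1),\qquad\boldsymbol\Omega_b=\mathbf U\mathbf A_b\mathbf U^{\mathrm T}+\varepsilon\mathbf I.$$
Then $\boldsymbol\Omega_b$ vanishes on non-edges.

As $\mathbf Z$ ranges over symmetric matrices supported on non-edges, the matrices $\mathbf U^{\mathrm T}\mathbf Z\mathbf U$ form a linear space. It contains all symmetric matrices with zero diagonal. In terms of the matrix units $\mathbf E_{ij}$, it also contains $\mathbf E_{ii}-\mathbf E_{i+1,i+1}$ for $3\le i<r$, and $\mathbf E_{11}+\mathbf E_{22}-2\mathbf E_{33}$. Hence, for $0<s<(r-2)/2$, we can choose $\mathbf Z$ with
$$\mathbf U^{\mathrm T}\mathbf Z\mathbf U=\mathbf D\equiv\mathrm{diag}\Big(s,s,-\frac{2s}{r-2},\dots,-\frac{2s}{r-2}\Big).$$

Set $\mathbf S_b=\boldsymbol\Omega_b^{-1}+\mathbf Z$. Let $\mathbf R=[\mathbf U,\sqrt\varepsilon\,\mathbf V]$, where the columns of $\mathbf V$ are an orthonormal basis of $\ker\mathbf U^{\mathrm T}$. As $\varepsilon\to0$,
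$$\mathbf R^{\mathrm T}\boldsymbol\Omega_b^{-1}\mathbf R\to\mathrm{diag}(\mathbf A_b^{-1},\mathbf I),\qquad\mathbf R^{\mathrm T}\mathbf S_b\mathbf R\to\mathrm{diag}(\mathbf A_b^{-1}+\mathbf D,\mathbf I).$$
Thus $\mathbf S_b$ is positive definite for small $\varepsilon$, and its fit is $\boldsymbol\Omega_b^{-1}$. Congruence preserves the distance, so the best constant is at least
$$\frac{\delta(\mathbf I,\mathbf A_b^{-1})}{\delta(\mathbf I+\mathbf D,\mathbf A_b^{-1}+\mathbf D)}.$$
This ratio tends to $1+s$ as $b\to0$. Letting $s\to(r-2)/2$ gives $r/2=(N+4)/6$. □

## 5 A Worked Example

The instability can be checked by hand. Take three binary variables with all pairwise potentials. Let the count be $n_0$ at $000$ and $M<n_0$ in each of the other seven cells.

By eq.(1), the fit adds some $t\in(-M,M)$ to the odd cells and subtracts it from the even cells, where
$$(n_0-t)(M-t)^3=(M+t)^4.$$
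Hence $m(110)^3\le16M^4/(n_0-M)$. After adding one observation at $110$, the same parity argument gives $m'(110)=m'(101)+1>1$.

For $M=10$ and $n_0=10^9$, one count rises by ten percent, while its fit rises from below $0.055$ to above $1$. This ratio grows without bound in $n_0$. If we delete one edge, Theorem 13 shows that no fitted entry changes by more than a factor of $1.1^3$, whatever the value of $n_0$.

## 6 Concluding Remarks

Several questions remain. We do not expect the exponent five in Theorem 15 to be sharp, and we do not know whether a linear bound holds. Theorem 8 applies to spin models with arbitrary higher-order interactions, but we have no structural description of the Lipschitz learnable ones. The complexity of detecting a floating cap is also not settled here. Finally, our definition uses positive tables and unregularized likelihood. It would be useful to know how the constants depend on the strength of an $\ell_1$ or Tikhonov penalty when a floating cap is present.
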